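# Universal approximation by graph neural networks of bounded order on large random graphs, under a tie-breaking condition

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which non-linear operators graph neural networks (GNNs) can approximate on large dense latent position random graphs. We consider GNNs of order $k$, whose features are indexed by $k$-tuples of nodes, and continuous kernels on compact latent spaces. We assume that *ties are broken by $r$ points*: given finitely many closed sets, there are $r$ latent points whose connection probabilities, compared lexicographically, single out one point of each set. We prove that order $50r$ is then universal for continuous equivariant operators, with one network for a whole compact family of signals and latent distributions. No smoothness, finite dimension or spectral property is required. When the kernel is a strictly decreasing function of the distance, order 50 suffices on every non-branching geodesic space, even a singular or infinite-dimensional one. For such kernels on subsets of $\mathbf R^d$, the worst-case order is, up to constant factors, one plus the Hausdorff codimension.

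**Index Terms**—graph neural networks, random graphs, neural operators, Weisfeiler-Lehman hierarchy.

## I. INTRODUCTION

On a large graph drawn from a latent position model, a GNN behaves like a non-linear operator on functions of the latent variable, called a continuous GNN (cGNN) [2], [3]. Cordonnier *et al.* [1] asked whether these limits are universal as operators. They proved it for a fixed model whose graph operator has full rank and simple eigenvalues, with inputs confined to one orthant of its eigenbasis. They left open how to remove these hypotheses.

Earlier work describes the functions computable from given input features [4], [5], and relates expressivity to the Weisfeiler-Lehman (WL) test for graphons [6], [7]. Higher-order graphon networks are universal when their order is unbounded [8], but no fixed order distinguishes all finite graphs [9]. Finite point clouds in $\mathbf R^d$ are identified by the $(d-1)$-WL test [10]. In $\mathbf R^3$, message passing suffices when coordinates are observed [11].

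In this paper, we bound the order by the number of latent points needed to break ties between connection probabilities. For a continuous kernel, if $r$ points suffice, then order $50r$ is universal for continuous equivariant operators (Theorem 1). The approximation is uniform over compact families of such models, so the weights need not depend on the unknown latent space. For strictly decreasing radial kernels, this has three consequences (Section V).

- Order 50 is universal on all compact non-branching geodesic spaces. If branching is allowed, no fixed order is.
- A single network of order 50 serves all closed connected manifolds with given bounds on dimension and diameter and a given lower bound on Ricci curvature, together with their singular limits.
- On subsets of $\mathbf R^d$ of Hausdorff codimension at most $m$, the worst-case order is $\Theta(1+m)$, whatever $d\ge m$ is.

The difficulty is that the latent space has no differentiable structure to work with. We show that the network creates one: sets of indistinguishable points become analytic manifolds when seen through finitely many eigenfunctions. This builds on an argument of Kirchheim and Preiss [12]. Tie-breaking reduces the problem to one connected manifold of this kind. On its tangent space, we use a dimension-free rigidity theorem, proved in Section III, for the Laplacian algebras of Mendes and Radeschi [13].

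## II. PRELIMINARIES AND PROBLEM STATEMENT

### A. Latent position random graphs with signals

Let $\Omega$ be a compact metric space and $W:\Omega^2\to[0,1]$ a continuous symmetric kernel. An *instance* is a pair $\xi=(P,f)$, where $P$ is a probability measure on $\Omega$ and $f\in L^2(P)$. Its *latent space* is $\mathcal X=\operatorname{supp}P$. We draw
$$X_1,\dots,X_n\overset{\text{i.i.d.}}{\sim}P,\qquad a_{ij}=a_{ji}\sim\mathrm{Ber}(W(X_i,X_j))\ \text{ independently for } i<j,$$
and set $a_{ii}=0$. Only $A=(a_{ij})$ and $\iota_Xf=(f(X_i))_i$ are observed. We write $S=A/n$, $\mathcal S$ for the integral operator with kernel $W$ on $L^2(P)$, and $W_j$ for the kernel of $\mathcal S^j$.

Instances are metrised by the quadratic Wasserstein distance between the laws of $(X_1,f(X_1))$, as in [14]. For fixed $P$, this gives the topology of $L^2(P)$. An *isomorphism* from $\xi$ to $\xi'$ is a homeomorphism $\gamma:\mathcal X\to\mathcal X'$ that preserves $W$, maps $P$ to $P'$, and satisfies $f'\circ\gamma=f$.

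### B. Networks of order k and their limits

For $k\ge2$, we use tensor-valued networks in the spirit of [15], [8]. The input is
$$Z^{(0)}_{i_1\dots i_k}=\big(f(X_{i_1}),\,(A^2/n)_{i_1i_2}\big),$$
and the layers are
$$Z^{(l+1)}=\rho\Big(\sum_\sigma(\sigma Z^{(l)})\theta^{(l)}_\sigma+SZ^{(l)}\theta^{(l)}_1+JZ^{(l)}\theta^{(l)}_2+b^{(l)}\Big).\tag{1}$$
Here $\rho$ is the ReLU, $\sigma$ ranges over the permutations of the $k$ indices, and $S$ and $J=1_n1_n^\top/n$ act on the first index. The output $\Phi(A,\iota_Xf)\in\mathbf R^n$ is a linear combination of the last channels, averaged over $i_2,\dots,i_k$.

The limit $\Phi(\xi)\in L^2(P)$ has the same weights. Its features $F^{(l)}$ are functions on $\mathcal X^k$, starting from $(f(x_1),W_2(x_1,x_2))$. The matrices $S$ and $J$ become $\mathcal S$ and integration against $P$.

**Lemma 1.** *For fixed weights, there is $C$ such that, for all instances and all $n$,*
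$$\mathbf E\,\frac1n\sum_i|\Phi(A,\iota_Xf)_i-\Phi(\xi)(X_i)|^2\le C(1+\|f\|^2)/n.$$

*Proof.* By induction, $|F^{(l)}(\mathbf x)|\le C(1+\|f\|+\sum_i|f(x_i)|)$. Given $X_{i_1},\dots,X_{i_k}$, an entry of $S\iota_XF^{(l)}-\iota_X\mathcal SF^{(l)}$ is an average of $n$ terms, all but at most $k$ of which are independent and centred. Its mean square is therefore $O((1+\|f\|^2)/n)$. The same holds for $J$, and for the input when $i_1\ne i_2$. The entries with $i_1=i_2$ form a fraction $1/n$. Since $\|S\|,\|J\|\le1$, the layers are Lipschitz in root mean square norm, and we conclude by induction. ∎

### C. Expressivity and tie-breaking

An *operator* on a compact set $\mathcal K$ of instances assigns to each $\xi=(P,f)$ a function $\mathcal T\xi\in L^2(P)$. It is *continuous* if $\xi\mapsto(P,\mathcal T\xi)$ is. It is *equivariant* if $(\mathcal T\xi')\circ\gamma=\mathcal T\xi$ for every isomorphism between members of $\mathcal K$, including automorphisms. Networks are equivariant, so only equivariant operators can be approximated.

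**Definition 1** (Universality). *Order $k$ is universal on $\mathcal K$ if, for every continuous equivariant $\mathcal T$ and every $\varepsilon>0$, some network of order $k$ satisfies*
$$\sup_{\xi\in\mathcal K}\|\Phi(\xi)-\mathcal T\xi\|_{L^2(P)}\le\varepsilon.\tag{2}$$

For $\mathbf z\in\mathcal X^r$, the *score* of $y$ is $(W(z_1,y),\dots,W(z_r,y))$. Scores are ordered lexicographically.

**Definition 2** (Tie-breaking). *Ties are broken by $r$ points in $\mathcal X$ if, for every finite family of non-empty closed subsets of $\mathcal X$, there is $\mathbf z\in\mathcal X^r$ whose score has a unique maximiser on each of them.*

The first-order cGNNs of [1] are not universal even when $r=1$. Take $W=e^{-|x-y|}$ on $[0,1]$ and $P=(\delta_0+\delta_1+\mathrm{Leb})/3$. Then $\mathcal S1=2/3$, so they map $f=0$ to a constant and miss the equivariant target $|x-1/2|$.

## III. POLYNOMIALS IN A BOUNDED NUMBER OF VECTORS

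This section is purely algebraic. We show that a bounded number of generic vectors reduces any polynomial structure to linear and quadratic forms. This resembles results on generic stabilisers of linear groups [16], but here no group is given.

### A. A brief review of Laplacian algebras

The following is a version of the notion in [13] with several vector variables.

**Definition 3.** *An $m$-algebra on a Euclidean space $V$ is a unital algebra $\mathcal R$ of polynomials on $V^m$ that contains every $\langle v_i,v_j\rangle$ and is stable under the Laplacian $\Delta$ of $V^m$.*

Such an algebra is stable under
$$(p,q)\mapsto2\langle\nabla p,\nabla q\rangle=\Delta(pq)-p\Delta q-q\Delta p.$$
Taking $q=\langle v_i,v_j\rangle$ and forming commutators shows that it is stable under $v_i\cdot\nabla_j$ and $\nabla_i\cdot\nabla_j$. Hence it is stable under linear substitutions among the $v_i$, under taking multihomogeneous components, and under Gaussian integration in any $v_i$.

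For $\mathbf x\in V^j$ with $j\le m-6$, the polynomials $p(\mathbf x,\cdot)$ form an $(m-j)$-algebra $\mathcal R_{\mathbf x}$. Let $\mathcal D_l(\mathbf x)$ be its space of $l$-linear forms in $l$ of the variables. These spaces grow when $\mathbf x$ is extended. Up to order six, they are stable under permutations, tensor products and contractions.

A *section* of $\mathcal D_l$ is a map $\mathbf x\mapsto p(\mathbf x,\cdot)$, where $p\in\mathcal R$ is an $l$-linear form for each $\mathbf x$. Every element of $\mathcal D_l(\mathbf x)$ is the value of a section. The derivative of a section in one $x_i$ is a section of $\mathcal D_{l+1}$.

We identify forms with vectors and endomorphisms, and put
$$U(\mathbf x)=\mathcal D_1(\mathbf x),\qquad N(\mathbf x)=U(\mathbf x)^\perp,\qquad\mathcal A(\mathbf x)=\mathcal D_2(\mathbf x).$$
The space $U$ contains the $x_i$. The unital algebra $\mathcal A$ is stable under transposition, preserves $U$, and contains $\operatorname{End}(U)$. Let $G(\mathbf x)\subset O(V)$ be the group of maps that fix $U$ pointwise and commute with $\mathcal A$. By Wedderburn's theorem,
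$$N=\bigoplus_\beta N_\beta,\qquad N_\beta\cong\mathbf F_\beta^{\,a_\beta\times b_\beta},\qquad\mathbf F_\beta\in\{\mathbf R,\mathbf C,\mathbf H\}.\tag{3}$$
Independently on each *block* $N_\beta$, the algebra $\mathcal A$ acts by all left multiplications, and $G$ by all unitary right multiplications.

Let $\Pi(\mathbf x)$ be the projector onto $N(\mathbf x)$. Choose sections of $\mathcal D_1$ that form a basis at a point where $\dim U$ is maximal, and let $D\not\equiv0$ be their Gram determinant. By Cramer's rule,
$$D\Pi\ \text{ is a section of }\mathcal D_2.\tag{4}$$
Finally, define
$$U_t(\mathbf x)=\{u:\ u\in U(\mathbf x,\mathbf y)\text{ for almost every }\mathbf y\in V^t\}.$$
Applying (4) to $\mathcal R_{\mathbf x}$ shows that $U_t(\mathbf x)$ is the kernel of the Gaussian integral of $D\Pi$ over $\mathbf y$. Its projector therefore belongs to $\mathcal A(\mathbf x)$.

### B. Tensors of order at most four

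**Lemma 2.** *Let $\mathcal R$ be a $38$-algebra. For almost every $\mathbf x\in V^{32}$, the group $G(\mathbf x)$ fixes every tensor in $\mathcal D_l(\emptyset)$, $l\le4$.*

*Proof.* We use induction on $\dim V$, the case $V=0$ being trivial. Write
$$\mathbf x=(x,\mathbf y,\mathbf y',\mathbf z)\in V\times V^9\times V^{16}\times V^6.$$
Fix $x$ and $\tau\in\mathcal D_3(x)$, and put $\tau_v=\tau(v,\cdot,\cdot)$. The first three steps show that $\tau$ vanishes on $N(\mathbf x)^3$ when $\mathbf y,\mathbf y',\mathbf z$ are successively chosen outside null sets.

*Step 1: blocks with one row.* Choose $\mathbf y$ so that $\mathcal A=\mathcal A(x,\mathbf y)$ has maximal dimension. Split $N=N(x,\mathbf y)$ as $N^-\oplus N^+$, where $N^-$ gathers the blocks with $a_\beta=1$. We claim that $\tau$ vanishes on $N\times N^-\times N^-$.

Let $w\in N$. For $a\in\mathcal A$, the form $v\mapsto\operatorname{tr}(a^\top\tau_v)$ lies in $\mathcal D_1$, so $\tau_w\perp\mathcal A$. Move $y_i$ in the direction $w$. Since $\dim\mathcal A$ is locally constant, the derivative of a section, taken modulo $\mathcal A$, depends only on its value. This defines a derivation from $\mathcal A$ to the bimodule $\mathcal A^\perp$. It is inner because $\mathcal A$ is semisimple. Applying it to the sections $\tau_{y_j}$, we obtain endomorphisms $Y_i$ with
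$$[Y_i,\tau_{y_j}]=\delta_{ij}\tau_w,\qquad1\le i,j\le9.\tag{5}$$

Take two blocks of $N^-$, possibly equal, with projectors $\pi,\pi'$. On their sum, $\mathcal A$ acts through an algebra of dimension at most eight. Some non-trivial combination $\sum_jc_j\tau_{y_j}$ therefore vanishes on both blocks. By (5), $c_i\pi\tau_w\pi'=0$ for all $i$, which proves the claim.

*Step 2: two vectors for the price of one.* Let $e$ and $s$ be the sums of the matrix units $e_{11}$ and $e_{21}$, respectively, over the blocks of $N^+$. The space $E=eV$ has dimension at most $\frac12\dim V$. The map
$$V^{19}\to E^{38},\qquad(v_i)_i\mapsto(ev_i,s^\top v_i)_i,$$
is an orthogonal projection followed by an isometry. The polynomials on $E^{38}$ that pull back into $\mathcal R_{x,\mathbf y}$ thus form a $38$-algebra $\mathcal Q$. It contains the restriction to $E^4$ of $\Theta(a_1\cdot,\dots,a_4\cdot)$ for all $\Theta\in\mathcal D_4(x,\mathbf y)$ and $a_i\in\mathcal A$.

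In the same way, $\mathbf y'\in V^{16}$ gives a tuple $\mathbf v\in E^{32}$. Put $G'=G(x,\mathbf y,\mathbf y')$, and define $\mathcal A',N'$ likewise. The vectors and endomorphisms that $\mathcal Q$ attaches to $\mathbf v$ belong to $U(x,\mathbf y,\mathbf y')$ and $\mathcal A'$. Hence $G'|_E$ lies in the group that $\mathcal Q$ attaches to $\mathbf v$.

Apply the induction hypothesis to $\mathcal Q$. Since $N^+=\mathcal AE$, for almost every $\mathbf y'$ the group $G'$ fixes the restriction to $N^+$ of every $\Theta\in\mathcal D_4(x,\mathbf y)$.

*Step 3: blocks with several rows.* Decompose $N'\cap N^+$ orthogonally into images $B$ of minimal projectors $e_B\in\mathcal A'$. Each $B\cong\mathbf F^b$ is a row of a block of $N'$. For two rows $B,B'$, let
$$\mathcal M=\{e_B\tau_we_{B'}:w\in N'\}.$$
The larger space obtained with $w\in V$ is the range of the tensor $\sum_i\tau_{\epsilon_i}\otimes\tau_{\epsilon_i}$ restricted to these rows, where $(\epsilon_i)$ is an orthonormal basis of $V$. It is $G'$-invariant by Step 2. Its intersection with $\mathcal A'^\perp$ is $\mathcal M$, which is therefore $G'$-invariant too.

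Suppose that $\mathcal M\ne0$. After transposing if necessary, assume $b\le b'$. We show that $B\subset U(\mathbf x)$ for almost every $\mathbf z$. This is clear if $b=1$, so let $b\ge2$.

- If the rows belong to different blocks, sign changes in $G'$ isolate one non-zero matrix entry of an element of $\mathcal M$.
- If they belong to the same block, identify them through $\mathcal A'$. A real-linear map preserving all $\mathbf F$-lines is a scalar in $\mathbf F$, and $\mathcal M$ is orthogonal to the scalars. Some element of $\mathcal M$ thus has a non-zero $(1,2)$ entry in some orthonormal $\mathbf F$-basis. Sign changes isolate its entries $(1,2)$ and $(2,1)$.

In both cases, permuting coordinates gives $\lfloor b/2\rfloor$ non-zero elements $m_i\in\mathcal M$ with orthogonal ranges and orthogonal co-ranges. Choose $h=\sum t_im_i$ so that the non-zero spectra of the $t_i^2m_im_i^\top$ are non-empty and disjoint. For a suitable $v\in B$, the vectors $(hh^\top)^jv$ span an $\mathbf F$-space of dimension at least $\lfloor b/2\rfloor$. Since $3\lfloor b/2\rfloor\ge b$, three $G'$-translates of this space span $B$.

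Spanning is a polynomial rank condition. It therefore holds for almost every $\mathbf z$ with the three pairs
$$h_i=e_B\tau_{\Pi'z_i}e_{B'}\in\mathcal A(\mathbf x),\qquad v_i=e_Bz_{3+i}\in U(\mathbf x),$$
where $\Pi'$ projects onto $N'$. Thus $B\subset U(\mathbf x)$.

Now let $w,w_1,w_2\in N(\mathbf x)$ with $w_1,w_2\in N^+$. Every term $\tau(w,e_Bw_1,e_{B'}w_2)$ vanishes, so $\tau(w,w_1,w_2)=0$. The projectors onto $N^\pm$ preserve $N(\mathbf x)$. Among three vectors taken from $N^+$ or $N^-$, two lie in the same space. Applying Steps 1 and 3 to the permutations of $\tau$ gives $\tau=0$ on $N(\mathbf x)^3$.

*Step 4: conclusion.* A tensor in $\mathcal D_3(\emptyset)$ vanishes on $N(\mathbf x)^3$. Its other components have an argument in $U(\mathbf x)$, so they are $G(\mathbf x)$-invariant.

For $\Theta\in\mathcal D_4(\emptyset)$, Equation (4) shows that $\Theta(x,\Pi\cdot,\Pi\cdot,\Pi\cdot)=0$ on the open set $D\ne0$. Differentiate in $x$ along $v$. For $w_i\in N(\mathbf x)$ we have $(\partial_v\Pi)w_i\in U(\mathbf x)$, and hence
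$$\Theta(v,w_1,w_2,w_3)=-\sum_u\langle(\partial_v\Pi)w_1,u\rangle\,\Theta(x,u,w_2,w_3)-(\text{two similar sums}),$$
where $u$ runs over an orthonormal basis of $U(\mathbf x)$. Each factor is a bilinear form in $\mathcal A(\mathbf x)$, so this expression is invariant. The same applies after permuting the arguments. The remaining components have two arguments in $U(\mathbf x)$ and are also invariant. ∎

**Lemma 3.** *Let $\mathcal R$ be a $41$-algebra, $\hat U=U_{35}(\emptyset)$ and $\hat N=\hat U^\perp$. The reflection equal to $1$ on $\hat U$ and $-1$ on $\hat N$ fixes every tensor in $\mathcal D_l(\emptyset)$, $l\le4$.*

*Proof.* Filling all arguments but one with vectors of $\hat U$ gives a vector of $\hat U$. So the components with exactly one argument in $\hat N$ vanish. It remains to treat exactly three.

Let $\Gamma\subset O(V)$ be the group fixing these tensors, and $\mathfrak g$ its Lie algebra. It preserves $\hat N$, whose projector lies in $\mathcal D_2(\emptyset)$.

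For $\mathbf y\in V^{32}$, put $L=U_3(\mathbf y)^\perp$. This space is $\mathcal A(\mathbf y)$-invariant and its projector lies in $\mathcal A(\mathbf y)$, so it is a sum of blocks. These blocks satisfy $b_\beta>3a_\beta$, since otherwise three generic vectors would generate them. For almost every $\mathbf y$, we have $L\subset\hat N$ by Fubini's theorem, and $G(\mathbf y)\subset\Gamma$ by Lemma 2. In particular, $\Gamma$ contains the reflection $\sigma$ equal to $-1$ on $L$ and $1$ on $L^\perp$.

Let $\tilde L\subset\hat N$ be the smallest $\mathfrak g$-invariant space containing $L$. A compact Lie group has finitely many involutions up to conjugation by its identity component. Hence $\tilde L$ takes finitely many values, one of them on a non-null set of $\mathbf y$. For $u$ orthogonal to this value, the polynomial $(D\Pi)(\mathbf y,\mathbf z)u$, $\mathbf z\in V^3$, vanishes identically. Thus $u\in\hat U$, and we can fix $\mathbf y$ with $\tilde L=\hat N$.

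Choose $\mathbf w\in L^3$ whose $3a_\beta$ rows are independent in each block. Its images under the subgroup $G_L\subset G(\mathbf y)$ fixing $L^\perp$ then span $L^3$. We claim that the action map $\Gamma\times L^3\to\hat N^3$ is a submersion at $(1,\mathbf w)$.

Let $\mathbf u\in\hat N^3$ be orthogonal to the image of the differential. Then $u_i\perp L$ and $\sum_i\langle Yu_i,w_i\rangle=0$ for $Y\in\mathfrak g$. Conjugating $Y$ by $G_L$ gives $\mathfrak gu_i\perp L$. Let $\mathfrak g_\pm$ be the eigenspaces of conjugation by $\sigma$. The $u_i$ then belong to
$$\{u\in L^\perp:\mathfrak g_-u=0\}.$$
This space is $\mathfrak g$-invariant because $[\mathfrak g_+,\mathfrak g_-]\subset\mathfrak g_-$. It is therefore orthogonal to $\tilde L=\hat N$, so $\mathbf u=0$.

Consequently, $\Gamma$ moves a non-empty open set of triples of $\hat N$ into $L^3$. On $L^3$, the components in question vanish by invariance under $\sigma$, which fixes $\hat U$. By multilinearity, they vanish on $\hat N^3$. ∎

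### C. Polynomials of arbitrary degree

**Lemma 4.** *Let $\mathcal R$ be a $43$-algebra. For a dense set of tuples in $V^{37}$, the group $G$ of the tuple fixes every $p\in\mathcal R$ that depends on two vectors only.*

*Proof.* For $\mathbf x\in V^2$, let $\hat U=U_{35}(\mathbf x)$, and let $\hat\Pi$ be the projector onto $\hat N=\hat U^\perp$. By (4), on a dense open set $\mathcal U\subset V^2$, the space $\hat N$ is the range of a symmetric section of constant rank. By the Cayley-Hamilton theorem, $\hat\Pi$ is there a section divided by a scalar section. Its first two derivatives thus lie in $\mathcal D_3(\mathbf x)$ and $\mathcal D_4(\mathbf x)$.

The derivative of a projector exchanges its range and its kernel. Lemma 3, applied to $\mathcal R_{\mathbf x}$, therefore gives
$$\partial_{\mathbf z}\hat\Pi=0\quad(\mathbf z\in\hat U^2),\qquad[\partial^2_{\mathbf z}\hat\Pi,\hat\Pi]=0\quad(\mathbf z\in\hat N^2).\tag{6}$$
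By the first identity, $\hat\Pi$ is constant along the solutions of $\dot{\mathbf x}=(1-\hat\Pi(\mathbf x))\mathbf z$, which are therefore straight lines. So $\hat\Pi$ is constant near $\mathbf x$ on the linear space $\hat U^2$, which contains $\mathbf x$.

Fix $\mathbf x_0\in\mathcal U$ and a small $\mathbf z_0\in\hat N^2$. Starting there, solve
$$\dot{\mathbf x}=\mathbf z,\qquad\dot{\mathbf z}=Y\mathbf z,\qquad Y=[\partial_{\mathbf z}\hat\Pi,\hat\Pi].$$
Along the solution, $\frac d{dt}\hat\Pi=[Y,\hat\Pi]$, so $\mathbf z\in\hat N^2$ and $\dot{\mathbf z}\in\hat U^2$. By (6),
$$\dot Y=[\partial^2_{\mathbf z}\hat\Pi+\partial_{\dot{\mathbf z}}\hat\Pi,\hat\Pi]=0.$$
Denote this constant by $Y_{\mathbf z_0}$. Differentiating $\hat\Pi(\mathbf x)\mathbf x=0$ gives $Y\mathbf x_0=\mathbf z_0$. Hence $\mathbf x(t)=e^{tY}\mathbf x_0$ and $\hat U(\mathbf x(t))=e^{tY}\hat U(\mathbf x_0)$.

Let $\mathbf u\in\hat U(\mathbf x_0)^2$ be close to $\mathbf x_0$. The space $\hat U$ is the same at $e^{tY}\mathbf u$ as at $\mathbf x(t)$. At $e^{tY}\mathbf u$, the gradient of $p$ lies in $\hat U^2$, while the velocity of this curve lies in $\hat N^2$. Therefore
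$$p(e^{Y_{\mathbf z_0}}\mathbf u)=p(\mathbf u).\tag{7}$$
By the inverse function theorem, the points $e^{Y_{\mathbf z_0}}\mathbf u$ fill a neighbourhood of $\mathbf x_0$.

For almost every $\mathbf y\in V^{35}$, each $g\in G(\mathbf x_0,\mathbf y)$ fixes $\hat U(\mathbf x_0)$ pointwise. By Lemma 2, it also fixes $\mathcal D_3(\mathbf x_0)$, so $gY_{\mathbf z_0}g^{-1}=Y_{g\mathbf z_0}$. Equation (7) gives $p\circ g=p$ on an open set, hence everywhere. ∎

**Proposition 1.** *Let $p\mapsto p'$ be an isomorphism between $43$-algebras on $V$ and $V'$ that commutes with $\Delta$ and preserves each $\langle v_i,v_j\rangle$. Assume that every small $\mathbf v\in V^{43}$ admits $\mathbf v'$ with $p(\mathbf v)=p'(\mathbf v')$ for all $p$. Then there is an isometry $g:V\to V'$ such that*
$$p'(gv,gw)=p(v,w)$$
*for every $p$ depending on two vectors only.*

*Proof.* The isomorphism commutes with all the operations of Section III-A. Take a small $\mathbf x\in V^{37}$ as in Lemma 4, and a corresponding $\mathbf x'$. The polynomials $p(\mathbf x,\cdot)$ and $p'(\mathbf x',\cdot)$ have the same Gaussian $L^2$ norm. We thus obtain an isomorphism $\mathcal R_{\mathbf x}\to\mathcal R'_{\mathbf x'}$.

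It induces an isometry $U\to U'$ and a compatible isomorphism $\mathcal A\to\mathcal A'$ preserving transposes and traces. Representations of $\mathcal A$ that respect transposition and have equal characters are orthogonally equivalent. So one isometry $g$ implements both maps.

By the first fundamental theorem for the compact classical groups [17], the invariants of $G(\mathbf x)$ are generated by the coordinates in $U$ and the real components of the Hermitian products of rows in (3). Thus $p(v,w)$ is a polynomial in forms from $U$ and $\mathcal A$. Then $p'$ is the same polynomial in the corresponding forms, which proves the claim. ∎

## IV. UNIVERSALITY ON GENERAL LATENT SPACES

Fix a compact set $\mathcal K$ of instances in all of which ties are broken by $r$ points, and put $k=50r$.

### A. Indistinguishable tuples

Let $\mathcal C$ be the smallest unital algebra of functions on $\mathcal K\times\Omega^k$ that contains $W(x_1,x_2)$ and is stable under permuting the variables and integrating one of them against $P$ or $fP$. Its members are jointly continuous, and it has a countable spanning set. They are combinations of the signal-weighted homomorphism densities of [8], with some vertices left free.

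For tuples $\mathbf x\in\mathcal X^j$ and $\mathbf x'\in\mathcal X'^j$ of two instances, with $j\le k$, write $\mathbf x\sim\mathbf x'$ if all members of $\mathcal C$ depending only on the instance and the first $j$ variables agree on them. This relation is closed and passes to subtuples.

**Lemma 5.** *Let $\mathbf x\sim\mathbf x'$ have length less than $k$. Some coupling of $P$ and $P'$ is supported on the pairs $(y,y')$ with $(\mathbf x,y)\sim(\mathbf x',y')$. Moreover, every $y\in\mathcal X$ belongs to such a pair.*

*Proof.* Let $\theta(y)=(F(\xi,\mathbf x,y))_F$, where $F$ runs over a countable spanning set of the members in $j+1$ variables. Define $\theta'$ likewise. Their laws are compactly supported and have the same moments, so they are equal. Gluing over this common law gives the coupling. Its support is both $\theta(\mathcal X)$ and $\theta'(\mathcal X')$, which gives the last claim. ∎

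We refer to the last claim as *copying* the point $y$. Until the end of Section IV-C, fix two instances and points $o\sim o'$.

A continuous function on tuples of both instances is *invariant* if it is constant on equivalent tuples. By Lemma 5, integration against $P$ preserves invariance. Thus the $W_j$ are invariant, and so is
$$\delta(x,y)=\|W(x,\cdot)-W(y,\cdot)\|_{L^2(P)}.$$
Tie-breaking on two-point sets shows that $\delta$ is a metric on $\mathcal X$. By compactness it induces the topology. In particular, copying preserves equalities between points, so identifying two variables preserves invariance.

For $\eta>0$, let $\mathcal E$ be the finite-dimensional sum of the eigenspaces of $\mathcal S$ with $|\lambda|>\eta$. For any orthonormal basis $(\varphi_i)$ of $\mathcal E$, set $\psi(x)=\sum_i\varphi_i(x)\varphi_i$. This continuous map is independent of the basis, and
$$\int\psi\psi^\top dP=\mathrm{id}_{\mathcal E}.\tag{8}$$
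For $j\ge0$, the function $\langle\psi(x),\mathcal S^j\psi(y)\rangle$ is invariant. Indeed, it is the integral of $\lambda^{j-2}\mathbf 1_{|\lambda|>\eta}$ against the spectral measure of the pair $W(x,\cdot),W(y,\cdot)$, whose moments are the $W_{i+2}(x,y)$.

A *class* is the set $O$ of tuples of $\mathcal X$ equivalent to a given one. Its counterpart $O'$ in $\mathcal X'$ is non-empty by Lemma 5. Let $\psi_l(y)\in\mathcal E^s$ be $\psi(y)$ placed in the $l$-th slot. A field of vectors or endomorphisms of $\mathcal E^s$ on $O$, together with one on $O'$, is called invariant if its coefficients against the vectors $\psi_l(y)$ are invariant.

By (8), products, inner products and traces of invariant fields are invariant. In particular, an invariant symmetric endomorphism has constant spectrum on $O\cup O'$.

### B. Classes are automatically smooth

**Lemma 6.** *Let $O$ be a class of tuples of length at most $r$, and $\Psi:O\to\mathcal E^s$ an invariant field. Then $Z=\Psi(O)$ is a real algebraic set and a compact analytic submanifold. The projector onto $T_{\Psi(\mathbf z)}Z$ is an invariant field. The same holds on $O'$.*

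*Proof.* The quotient of the space of tuples by $\sim$ is compact and metrisable. Take non-negative invariant functions of integral one whose supports shrink to $O\cup O'$. Along a subsequence, the probability measures with these densities converge to measures $\nu,\nu'$ on $O,O'$. Integration against $\nu,\nu'$ preserves invariance: extend the integrand by Tietze's theorem on the quotient, apply Lemma 5, and pass to the limit.

Let $\mu$ be the image of $\nu$ under $\Psi$. We argue as in [12]. The law of $|\zeta-\omega|$, with $\omega$ drawn from $\mu$, is the same for all $\zeta\in Z$. Its support contains $0$, since $\operatorname{supp}\mu\subset Z$. Any $\zeta\in\mathcal E^s$ producing this law therefore lies in $\operatorname{supp}\mu$. So $Z=\operatorname{supp}\mu$, and $Z$ is defined by the polynomial equations
$$\int|\zeta-\omega|^{2j}d\mu(\omega)=c_j,\qquad j\ge1.$$

Choose $q$ such that the vanishing ideals of $Z$ and $Z'$ are generated in degree at most $q$. Put
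$$e(\zeta)=(1,\zeta)^{\otimes q},\qquad C=\int e\,e^\top d\mu.$$
The polynomials of degree at most $q$ vanishing on $Z$ are the $\langle c,e(\cdot)\rangle$ with $c\in\ker C$. Let $\pi$ be the projector onto $\ker C$. It is a polynomial in $C$, which we choose to be the same for both instances. The Zariski tangent space at $\zeta$ is the kernel of
$$Q_\zeta(u,u^*)=\langle\partial_ue(\zeta),\pi\,\partial_{u^*}e(\zeta)\rangle.$$

Expanding $\pi$ expresses the coefficients of $Q_{\Psi(\mathbf z)}$ as iterated $\nu$-integrals of polynomials in invariant inner products. They involve at most $3r+2$ points at a time. Hence $Q$ is invariant and has constant rank.

Whitney's theorem [18, Thm. 2.3] states that the points of a real algebraic set where the differentials of its ideal have maximal rank form an analytic manifold, whose codimension is that rank. Here these are all the points of $Z$. Finally, the tangent projector is a fixed polynomial in $Q$, so it is invariant. ∎

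### C. Reconstruction of an isomorphism

The next lemma is the main use of tie-breaking.

**Lemma 7.** *Let $x_1,\dots,x_t\in\mathcal X$. There are a class $O$ of $r$-tuples, a tuple $\mathbf z\in O$, and continuous point-valued maps $\phi_1,\dots,\phi_s$ on $O\cup O'$ with the following properties.*

1. *The field $\Psi=(\psi\circ\phi_l)_l$ is invariant.*
2. *Let $Z_0$ be the component of $\Psi(O)$ containing $\Psi(\mathbf z)$. For each $a$, there is $l$ such that all values of $\phi_l$ are equivalent to $x_a$, and $\psi(x_a)$ is the $l$-th coordinate of a point of $Z_0$.*

*Proof.* Let $O_a$ be the class of $x_a$. By Lemma 6, $\psi(O_a)$ has finitely many components. Let $C_1,\dots,C_s$ be their preimages in $O_a$, for all $a$.

Belonging to the same $C_l$ is preserved by equivalence of pairs. Indeed, it means being joined within $O_a$ by chains whose steps are arbitrarily small under $\psi$. Such a chain can be copied one point at a time, keeping only the current point and the endpoint.

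Choose $\mathbf z$ whose score has a unique maximiser on every $C_l\cup C_{l'}$. Let $y_l$ be the maximiser on $C_l$. We claim that
$$(\mathbf z,y)\sim(\mathbf z,y_l)\quad\text{implies}\quad y=y_l.\tag{9}$$
Such a $y$ lies in some $C_{l'}$. Copying $y_{l'}$ across this equivalence gives a point of $C_l$ with the score of $y_{l'}$. Hence $y_l$ maximises the score on $C_l\cup C_{l'}$. Since $y$ has the same score, $y=y_l$.

Let $O$ be the class of $\mathbf z$. By (9) and copying, each $\mathbf z^*\in O\cup O'$ has a unique point $\phi_l(\mathbf z^*)$ with
$$(\mathbf z^*,\phi_l(\mathbf z^*))\sim(\mathbf z,y_l).$$
The map $\phi_l$ has a closed graph, so it is continuous. Copying also shows that $\phi_l$ maps $O$ onto the class $O_a$ of $y_l$, and that $\Psi$ is invariant.

Consider the $l$-th projection from the manifold $\Psi(O)$ onto the manifold $\psi(O_a)$. Its rank is that of the $l$-th diagonal block of the tangent projector. This block is invariant, so the rank is constant. A surjection of constant rank is a submersion. The image of $Z_0$ is thus open, closed and connected, and equals $\psi(C_l)$. It remains to choose $l$ with $x_a\in C_l$. ∎

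**Proposition 2.** *If $o\sim o'$, some isomorphism from $\xi$ to $\xi'$ maps $o$ to $o'$.*

*Proof.* Fix $\eta$ and points $x_1=o,x_2,\dots,x_t$. Take $O,\mathbf z,\Psi$ from Lemma 7, and choose $\mathbf z'$ with $(o,\mathbf z)\sim(o',\mathbf z')$.

*Step 1: algebras on the tangent spaces.* Let $V$ be the tangent space of $Z=\Psi(O)$ at $\Psi(\mathbf z)$, with projector $\Pi_V$. The map $\zeta\mapsto\Pi_V(\zeta-\Psi(\mathbf z))$ is an analytic chart of $Z$. Denote its inverse by $\zeta(v)$, and define $V'$ and $\zeta'$ likewise.

For small tuples of at most 43 vectors, write $\mathbf v\approx\mathbf v'$ if there are $\mathbf z_i\in O$ and $\mathbf z'_i\in O'$ with
$$\Psi(\mathbf z_i)=\zeta(v_i),\qquad\Psi(\mathbf z'_i)=\zeta'(v'_i),\qquad(o,\mathbf z,\mathbf z_1,\dots)\sim(o',\mathbf z',\mathbf z'_1,\dots).$$
Copying preserves $|\Psi(\mathbf z_i)-\Psi(\mathbf z)|$, so every small tuple on either side has a small partner. Call two germs *compatible* if they agree on all sufficiently small $\mathbf v\approx\mathbf v'$.

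The compatible pairs of polynomials in 43 vectors form the graph of an isomorphism between two algebras. Inner products are compatible by Lemma 6. We check stability under $\Delta$.

Given $\mathbf v\approx\mathbf v'$, extend the equivalent tuples by a pair $(y,y')$ as in Lemma 5. Put $u_l=\Pi_V\psi_l(y)$, and define $u'_l$ likewise. For small $h$, take a tuple of $O$ representing $v_i+hu_l$ and copy it. This uses at most $45r+2\le k$ points. All inner products among these vectors are invariant, so the copy represents $v'_i+hu'_l$. For a compatible pair, it follows that
$$p(\dots,v_i+hu_l,\dots)=p'(\dots,v'_i+hu'_l,\dots).$$
Differentiate twice at $h=0$, sum over $i$ and $l$, and integrate against the coupling. By (8), $\Delta p(\mathbf v)=\Delta p'(\mathbf v')$. Proposition 1 therefore applies and gives an isometry $g_0:V\to V'$.

*Step 2: matching finitely many points.* Let $\zeta_l(v)$ be the coordinates of $\zeta(v)$, and add the constant coordinate $\zeta_0(v)=\psi(o)$. The analytic germs
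$$\langle\zeta_l(v),\mathcal S^j\zeta_{l'}(w)\rangle,\qquad j=0,2,3,$$
are compatible with their primed versions. As in Step 1, $(v,w)\approx(v',w')$ implies $(hv,hw)\approx(hv',hw')$ for $0\le h\le1$. Their homogeneous Taylor components are thus compatible, and $g_0$ preserves these germs.

The case $j=0$ gives a linear isometry $g$, defined on the span of the $\zeta_l(v)$, with $g\zeta_l(v)=\zeta'_l(g_0v)$. It also preserves the forms of $\mathcal S^2$ and $\mathcal S^3$.

The manifold $Z_0$ is connected and analytic, and $Z'$ is algebraic. By analytic continuation, the coordinates of all points of $Z_0$ lie in this span, and $g$, applied coordinatewise, maps $Z_0$ into $Z'$. Lemma 7 now gives points $x'_a\sim x_a$ with $\psi(x'_a)=g\psi(x_a)$. We may take $x'_1=o'$. Thus
$$\langle\psi(x_a),\mathcal S^j\psi(x_b)\rangle=\langle\psi(x'_a),\mathcal S'^j\psi(x'_b)\rangle,\qquad j=2,3.\tag{10}$$

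*Step 3: passage to the limit.* For $x\in\mathcal X$, the function $W(x,\cdot)$ is orthogonal to $\ker\mathcal S$, and $\mathcal S\psi(x)$ is its projection onto $\mathcal E$. By compactness, the kernels in (10) converge uniformly to $W_j$ and $W'_j$ as $\eta\to0$.

Take a dense sequence $(x_a)$, let $t\to\infty$ with $\eta=1/t$, and extract a diagonal subsequence. The limiting map preserves $W_2$, hence $\delta$. It extends to an isometric embedding $\gamma:\mathcal X\to\mathcal X'$ that preserves $W_2$ and $W_3$, with $\gamma(o)=o'$ and $\gamma(x)\sim x$ for all $x$.

Let $\alpha=\gamma_\#(fP)-f'P'$. For every $q\ge0$, the single and double integrals of $W_2(x,y)^q$ against $fP$ belong to $\mathcal C$. Expanding the square therefore gives
$$\Big\|\int W(x,\cdot)^{\otimes q}d\alpha(x)\Big\|^2=\iint W'_2(x,y)^q\,d\alpha(x)\,d\alpha(y)=0,$$
where the norm is that of $L^2(P')^{\otimes q}$. Linear forms in $W(x,\cdot)$ separate the points of $\mathcal X'$, so $\alpha=0$ by the Stone-Weierstrass theorem.

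The same argument with $1$ in place of the signals gives $\gamma_\#P=P'$. Hence $\gamma$ is onto and $f'\circ\gamma=f$. Finally, $\gamma$ conjugates $\mathcal S^3$ to $\mathcal S'^3$. It also conjugates their self-adjoint cube roots, so it preserves $W$. ∎

### D. From separation to approximation

**Lemma 8.** *Every member of $\mathcal C$ is a limit in $L^2(P^{\otimes k})$, uniformly on $\mathcal K$, of linear combinations of channels of networks of order $k$.*

*Proof.* Networks can be run in parallel and in series. These limits thus form a vector space stable under permutations, $\mathcal S$, integration and ReLU perceptrons. Perceptrons approximate multiplication on bounded sets, so the space is stable under products of uniformly bounded members. A bounded member can also be multiplied by $f(x_i)$: truncate $f$, and use that $f^2$ is uniformly integrable over $\mathcal K$.

It remains to obtain $W$. From $W_2$, the layers compute the kernel of $\mathcal S-\mathcal S(1-\mathcal S^2)^q$. Its squared $L^2$ distance to $W$ is
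$$\operatorname{tr}\mathcal S^2(1-\mathcal S^2)^{2q}.$$
This is continuous in $P$ and decreases to zero. The convergence is uniform by Dini's theorem. ∎

**Theorem 1.** *Let $W$ be continuous, and let $\mathcal K$ be a compact set of instances in each of which ties are broken by $r$ points. Then order $50r$ is universal on $\mathcal K$. Moreover, a network satisfying (2) also satisfies, for all large $n$,*
$$\sup_{\xi\in\mathcal K}\ \mathbf E\,\frac1n\sum_i|\Phi(A,\iota_Xf)_i-(\mathcal T\xi)(X_i)|^2\le4\varepsilon^2.$$

*Proof.* Let $\mathcal C_1$ and $\mathcal C_0$ consist of the members of $\mathcal C$ with one and zero latent variables.

Fix $\xi\in\mathcal K$. Its automorphisms form a compact group of $\delta$-isometries, which fixes $\mathcal T\xi$. By averaging, $\mathcal T\xi$ is an $L^2$ limit of continuous functions constant on orbits. By Proposition 2, $\mathcal C_1$ separates these orbits. The Stone-Weierstrass theorem gives $F_\xi\in\mathcal C_1$ such that
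$$e_\xi(\xi')=\|F_\xi(\xi',\cdot)-\mathcal T\xi'\|_{L^2(P')}$$
is less than $\varepsilon/2$ at $\xi'=\xi$. The function $e_\xi$ is continuous and constant on isomorphism classes.

By Lemma 5 for empty tuples and Proposition 2, the algebra $\mathcal C_0$ separates isomorphism classes. They therefore form a compact metrisable quotient of $\mathcal K$. Cover it by finitely many sets $\{e_{\xi_i}<\varepsilon/2\}$, and take a subordinate partition of unity $(\chi_i)$. Then $\sum_i\chi_iF_{\xi_i}$ is within $\varepsilon/2$ of $\mathcal T$ on $\mathcal K$.

Each $\chi_i$ is a uniform limit of members of $\mathcal C_0$. Lemma 8 now gives (2), and Lemma 1 gives the last assertion. ∎

## V. RANDOM GEOMETRIC GRAPHS

We now take $W=w(\operatorname{dist})$, where $w:[0,\infty)\to[0,1]$ is continuous and strictly decreasing. Maximising $W(z,\cdot)$ then means finding a nearest point to $z$. A geodesic space is *non-branching* if two unit-speed shortest paths of equal length coincide whenever they share an initial segment. Examples include closed connected Riemannian manifolds, Alexandrov spaces with curvature bounded below, and compact convex subsets of Hilbert space.

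**Theorem 2.** *For such a kernel and a compact set $\mathcal K$ of instances, the following hold.*

1. *If all latent spaces are geodesic and non-branching, order $50$ is universal.*
2. *If $\Omega\subset\mathbf R^d$ and all latent spaces have Hausdorff dimension greater than $d-r$, with $1\le r\le d+1$, order $50r$ is universal.*

*Conversely, there is an absolute constant $c$ with the following property. For all integers $k\ge2$ and $d\ge m\ge ck$, order $k$ fails to be universal on some single instance of dimension $d-m$ in $\mathbf R^d$. It also fails on some instance whose latent space is geodesic and branching.*

*Proof.* 1) We use the classical argument for generic uniqueness of nearest points, see [19]. Let $C$ be closed, $z\notin C$, and $y\in C$ nearest to $z$. Let $z^*$ be interior to a shortest path from $z$ to $y$. If $y^*\in C$ is nearest to $z^*$, the path from $z$ through $z^*$ to $y^*$ is also shortest. Non-branching gives $y^*=y$.

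The points with a unique nearest point in $C$ are thus dense. They form a $G_\delta$ set, since the diameter of the set of nearest points is upper semicontinuous. By Baire's theorem, ties are broken by one point, and Theorem 1 applies.

2) For closed sets $C_1,\dots,C_s\subset\mathcal X$, consider the convex function
$$u(z)=\sum_l\max_{y\in C_l}\big(2\langle z,y\rangle-|y|^2\big).$$
The set where the subdifferential of a convex function on $\mathbf R^d$ has dimension at least $r$ has Hausdorff dimension at most $d-r$ [20], and is empty if $r>d$. Choose $z_1\in\mathcal X$ outside it.

The subdifferential at $z_1$ is twice the sum of the convex hulls of the sets of nearest points. The differences within these sets therefore span a space $L$ of dimension at most $r-1$. Since $L\subset\operatorname{span}(\mathcal X-z_1)$, there are $z_2,\dots,z_r\in\mathcal X$ such that the forms $\langle z_i-z_1,\cdot\rangle$ separate the points of $L$. Two maximisers of the score on $C_l$ agree on these forms and differ by an element of $L$, so they are equal. Ties are thus broken by $r$ points.

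For the converse, we use the theorem of Cai, Fürer and Immerman [9], in its uncoloured form [21]. There are non-isomorphic connected cubic graphs $H,H'$, with $n_0\le ck$ vertices in total, on which Duplicator wins the bijective game with $2k+2$ pebbles. On their disjoint union, Duplicator can therefore always answer with bijections exchanging $H$ and $H'$.

Embed the vertices in $\mathbf R^m$ with Gram matrix $n_0I+A_0$, where $A_0$ is the adjacency matrix of the union. Let $\mathcal X$ be the product of this set with $[0,1]^{d-m}$, with $P$ uniform and $f=0$. Isometries of $\mathcal X$ permute its components according to automorphisms of the graph. The indicator of the half lying over $H$ is thus an equivariant target.

Consider two tuples with equal cube coordinates whose vertices form a winning position. By induction on the layers, every channel agrees on them, because each integral can be transformed by Duplicator's bijection. The output therefore has the same law on both halves. Its $L^2$ distance to the indicator is at least $1/2$.

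For a geodesic example, join a new vertex to all vertices of $H$ and $H'$. Take the resulting metric graph, with unit edges and normalised length measure. A point is given by an oriented edge and a parameter, and costs two pebbles. Distances depend only on the parameters and on equalities and adjacencies between endpoints. Isometries preserve the cone over $H$, and the same argument applies. ∎

Part 2 gives order 50 for every compact set of dimension greater than $d-1$, including disconnected and fractal ones. Part 1 gives a statement that is uniform over varying geometries.

**Corollary 1.** *Fix $\kappa\in\mathbf R$, finite $d_0$ and $R$, and a profile $w$ as above. Order $50$ is universal on the family of all $\mathrm{RCD}(\kappa,d_0)$ probability spaces of diameter at most $R$, with $1$-Lipschitz signals bounded by $1$.*

*Proof.* These spaces are geodesic and non-branching [22]. They are uniformly totally bounded, so they embed isometrically in one compact space $\Omega$ [23]. The measures on $\Omega$ that define such spaces form a weakly closed set [24]. By Lipschitz extension and the Arzelà-Ascoli theorem, the instances form a compact set. Theorem 2 applies. ∎

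This family contains all closed connected Riemannian manifolds with normalised volume, Ricci curvature at least $\kappa$, dimension at most $d_0$ and diameter at most $R$. The manifolds alone do not form a closed family. Uniformity over them is obtained by treating their singular limits as well.

## VI. CONCLUSION AND DISCUSSION

For continuous kernels, breaking ties with $r$ points makes networks of order $50r$ universal for continuous equivariant operators. This removes the rank, multiplicity and orthant hypotheses of [1], and allows the latent space to vary. For strictly decreasing radial kernels in $\mathbf R^d$, the worst-case order is governed by the codimension of the latent space.

The result has several limits. It concerns higher-order networks, and Section II-C shows that the first-order architecture of [1] cannot satisfy it. The constant 50 is not optimised, and we give no bound on depth or width, so the theorem is not a practical algorithm. The graphs are dense, and hard-threshold kernels are not covered. We do not know the smallest order that is universal on all non-branching spaces.

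## REFERENCES

[1] M. Cordonnier, N. Keriven, N. Tremblay, and S. Vaiter, "Seeking universal approximation for continuous limits of graph neural networks on large random graphs," in *Asilomar Conference on Signals, Systems, and Computers*, 2024.

[2] N. Keriven, A. Bietti, and S. Vaiter, "Convergence and stability of graph convolutional networks on large random graphs," in *NeurIPS*, 2020.

[3] L. Ruiz, L. Chamon, and A. Ribeiro, "Graphon neural networks and the transferability of graph neural networks," in *NeurIPS*, 2020.

[4] N. Keriven, A. Bietti, and S. Vaiter, "On the universality of graph neural networks on large random graphs," in *NeurIPS*, 2021.

[5] N. Keriven and S. Vaiter, "What functions can graph neural networks compute on random graphs? The role of positional encoding," in *NeurIPS*, 2023.

[6] J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris, "Fine-grained expressivity of graph neural networks," in *NeurIPS*, 2023.

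[7] J. Böker, "Weisfeiler-Leman indistinguishability of graphons," *Electron. J. Combin.*, vol. 30, 2023.

[8] D. Herbst and S. Jegelka, "Higher-order graphon neural networks: Approximation and cut distance," in *ICLR*, 2025.

[9] J.-Y. Cai, M. Fürer, and N. Immerman, "An optimal lower bound on the number of variables for graph identification," *Combinatorica*, vol. 12, 1992.

[10] V. Delle Rose, A. Kozachinskiy, C. Rojas, M. Petrache, and P. Barceló, "Three iterations of $(d-1)$-WL test distinguish non isometric clouds of $d$-dimensional points," in *NeurIPS*, 2023.

[11] N. Dym, T. Amir, G. C. Dang, and C. Morris, "A complete geometric message-passing architecture for point clouds," arXiv:2611.26384, 2026.

[12] B. Kirchheim and D. Preiss, "Uniformly distributed measures in Euclidean spaces," *Math. Scand.*, vol. 90, 2002.

[13] R. Mendes and M. Radeschi, "Laplacian algebras, manifold submetries and the inverse invariant theory problem," *Geom. Funct. Anal.*, vol. 30, 2020.

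[14] N. García Trillos and D. Slepčev, "Continuum limit of total variation on point clouds," *Arch. Ration. Mech. Anal.*, vol. 220, 2016.

[15] H. Maron, H. Ben-Hamu, N. Shamir, and Y. Lipman, "Invariant and equivariant graph networks," in *ICLR*, 2019.

[16] E. M. Andreev, E. B. Vinberg, and A. G. Elashvili, "Orbits of greatest dimension in semi-simple linear Lie groups," *Funct. Anal. Appl.*, vol. 1, 1967.

[17] H. Weyl, *The Classical Groups*. Princeton University Press, 1939.

[18] J. Milnor, *Singular Points of Complex Hypersurfaces*. Princeton University Press, 1968.

[19] T. Zamfirescu, "On the cut locus in Alexandrov spaces and applications to convex surfaces," *Pacific J. Math.*, vol. 217, 2004.

[20] R. D. Anderson and V. L. Klee, "Convex functions and upper semi-continuous collections," *Duke Math. J.*, vol. 19, 1952.

[21] Y. Chen, J. Flum, and M. Liu, "Some remarks on the uncolored versions of the original CFI-graphs," arXiv preprint, 2025.

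[22] Q. Deng, "Hölder continuity of tangent cones in RCD(K,N) spaces and applications to nonbranching," *Geom. Topol.*, vol. 29, 2025.

[23] M. Gromov, "Groups of polynomial growth and expanding maps," *Publ. Math. IHÉS*, vol. 53, 1981.

[24] N. Gigli, A. Mondino, and G. Savaré, "Convergence of pointed non-compact metric measure spaces and stability of Ricci curvature bounds and heat flows," *Proc. London Math. Soc.*, vol. 111, 2015.
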